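\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Error Bound for the Series Approximation of Average Run Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average run length (ARL) of a moving sum algorithm is a series of survival probabilities, and it can be approximated by giving that series a geometric tail. Kar, Mehrotra and Varshney showed that the approximation converges when the ratios of successive survival probabilities tend to a limit below one, and they gave two error bounds. We derive all three assertions from one observation: the true tail and the geometric tail lie in a common short interval. The proof takes a few lines, and it turns their bound on the relative error into a bound on the absolute error. We also show by an example that one index in their monotonicity hypothesis needs correction.
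\end{abstract}

\maketitle

\section{Introduction}
A moving sum (MOSUM) algorithm looks for a change in the mean of a process by comparing a weighted sum of the latest $k$ observations with a threshold. Moving averages and filtered derivatives are familiar examples. The threshold is usually chosen to control the average run length (ARL), which is the expected time until a false alarm.

The ARL is an infinite sum of multivariate probabilities of growing dimension, and in practice only the first few can be computed. \citet{Rob78} proposed continuing the computed terms as a geometric series. The main theorem of \citet[Theorem 2]{KMV09}, whom we abbreviate as KMV, justifies this procedure and bounds its error. Their proof, the only one we know of, first establishes convergence. It then expands the error as a telescoping series of successive approximations, finds a formula for the increments, and estimates the resulting series separately for each of two bounds.

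In this paper, we prove the theorem without comparing successive approximations. The only tool is comparison with a geometric series, as in the textbook proof of the ratio test. That tool is classical, and \citet{Wal86} applied geometric bounds to run length distributions. Our contribution is to notice that a single such comparison encloses both the ARL and its approximation, and that this already gives the theorem in a stronger form.

One point in the statement needs care. KMV assert their second bound for all $n\ge m$, assuming monotonicity from index $m+1$. Their proof uses monotonicity from index $m$. We prove the bound for $n\ge m+1$ under the printed hypothesis, and for $n\ge m$ under the hypothesis they use. The remaining case is false, even for i.i.d.\ observations.

Section \ref{sec:notations} fixes the notation, and Section \ref{sec:main} contains the proofs. Section \ref{sec:example} gives the counterexample. Section \ref{sec:comp} compares our argument and bounds with those of KMV, and Section \ref{sec:conc} concludes.

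\section{Notations} \label{sec:notations}
Given independent observations $X_1,X_2,\ldots$ and real weights $c_0,\ldots,c_{k-1}$, where $k\ge1$, put
\begin{align*}
Y_j=c_0X_j+c_1X_{j-1}+\cdots+c_{k-1}X_{j-k+1},\qquad j\ge k.
\end{align*}
The test at time $j$ passes if $Y_j<h$. As in KMV, $\text{MOSUM}([c_0,\ldots,c_{k-1}],\delta)$ is the algorithm whose threshold $h$ lies $\delta$ standard deviations above the mean of $Y_j$. The run length is the first time $j$ at which a test fails, and $L$ is its expectation. We use two sequences:
\begin{itemize}
\item the survival probabilities $q_n=P(Y_k<h,\ldots,Y_{k+n-1}<h)$, with $q_0=1$;
\item the conditional survival probabilities $r_n=q_n/q_{n-1}$. Whenever we refer to $\{r_n\}$, all the $q_n$ are understood to be positive, so that the ratios exist.
\end{itemize}
Summing the tail probabilities of the run length gives
\begin{align}
L=k+\sum_{i=1}^{\infty}q_i. \label{eq:L}
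\end{align}
A sequence is called monotonic if it is nonincreasing or nondecreasing.

\section{Main results} \label{sec:main}
Before their main theorem, KMV evaluate $L$ in two cases, the second by appeal to \citet{Mor83}. We include a direct derivation for completeness. It is the calculation of \citet[Section IV]{MD01} with the variable of their generating function set to $1$, and we claim no novelty for it. Theorem \ref{thm:main} does not depend on it.

\begin{theorem}[Two exact values] \label{thm:exact}
Suppose the $X_i$ are i.i.d.\ with a density symmetric about $0$, and the threshold is $h=0$. Then
\begin{enumerate}
\item $L=e$ for $\textup{MOSUM}([-1,1],0)$;
\item $L=\sec 1+\tan 1$ for $\textup{MOSUM}([1,1],0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be the common distribution function, so that the $U_i=F(X_i)$ are independent and uniform on $[0,1]$. Up to null sets, the test at time $j$ passes when $U_j>U_{j-1}$ in the first case, and when $U_j<1-U_{j-1}$ in the second. Given $U_1=u$, let $g(u)$ be the expected number of further observations up to and including the alarm. Then $L=1+\int_0^1 g$. The tests at times $3,5,7,\ldots$ are independent of each other and of $U_1$, and each fails with probability $1/2$, so $g\le4$. Conditioning on $U_2$ gives the integral equations below, which show that $g$ is smooth, $g(1)=1$ and $g(0)=L$.
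\begin{enumerate}
\item Here $g(u)=1+\int_u^1 g$. Thus $g'=-g$, so $g(u)=e^{1-u}$ and $L=e$.
\item Here $g(u)=1+\int_0^{1-u}g$. Thus $g'(u)=-g(1-u)$, so $g''=-g$ and $g'(0)=-1$. Hence $g(u)=L\cos u-\sin u$, and $g(1)=1$ gives the result. \qedhere
\end{enumerate}
\end{proof}

\subsection{Previous work on geometric approximation of the ARL}
The approximation of \citet{Rob78}, in the form studied by KMV, is
\begin{align}
L_n=k+\sum_{i=1}^{n-1}q_i+\frac{q_n}{1-r_n}. \label{eq:Ln}
\end{align}
It is obtained from \eqref{eq:L} by replacing the tail $\sum_{i\ge n}q_i$ with $q_n/(1-r_n)$.

The earlier work closest to our argument is that of \citet{Wal86}. For a general class of control schemes, he constructs constants $m_n^-$ and $m_n^+$ such that the run length $N$ satisfies
\begin{align*}
(m_n^-)^jP(N>n)\le P(N>n+j)\le(m_n^+)^jP(N>n).
\end{align*}
We use bounds of the same shape, with constants chosen to enclose $r_n$ as well as all later ratios. For these constants the bounds are immediate, so we need no result from his paper.

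\subsection{Convergence and error of $\{L_n\}$}

\begin{theorem}[Convergence and error bound] \label{thm:main}
Suppose that $r_n\to r\in[0,1)$.
\begin{enumerate}
\item $L$ is finite and $L_n\to L$.
\item Let $0<\epsilon<1-r$, and suppose that $|r_i-r|<\epsilon$ for all $i\ge m$. Then every $n\ge m$ satisfies
\begin{align}
\left|\frac{L_n-L}{L}\right|\le|L_n-L|<\frac{2\epsilon}{(1-r-\epsilon)^2}, \label{eq:gen}
\end{align}
and every $n\ge m$ for which $\{r_i\}_{i\ge n}$ is monotonic satisfies
\begin{align}
|L_n-L|<\frac{\epsilon}{(1-r-\epsilon)^2}. \label{eq:mon}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\epsilon$ and $m$ as in part 2, and fix $n\ge m$. Put $a=\inf_{i\ge n}r_i$ and $b=\sup_{i\ge n}r_i$, so that $0\le a\le b\le r+\epsilon<1$. Each of the two series
\begin{align*}
\sum_{i\ge n}q_i&=q_n(1+r_{n+1}+r_{n+1}r_{n+2}+\cdots),\\
\frac{q_n}{1-r_n}&=q_n(1+r_n+r_n^2+\cdots)
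\end{align*}
lies, term by term, between $q_n\sum_{j\ge0}a^j$ and $q_n\sum_{j\ge0}b^j$. Hence $L$ is finite and
\begin{align}
|L_n-L|\le\frac{q_n}{1-b}-\frac{q_n}{1-a}
=\frac{q_n(b-a)}{(1-a)(1-b)}
\le\frac{q_n(b-a)}{(1-r-\epsilon)^2}. \label{eq:key}
\end{align}
Since $q_n\le r_n<1$, $b-a\le2\epsilon$ and $L\ge1$, this gives \eqref{eq:gen}. In the monotonic case $b-a=|r_n-r|<\epsilon$, which gives \eqref{eq:mon}. Finally, a suitable $m$ exists however small $\epsilon$ is, so \eqref{eq:gen} implies $L_n\to L$.
\end{proof}

If $\{r_i\}_{i\ge m}$ is monotonic, then so is each of its tails, and \eqref{eq:mon} holds for all $n\ge m$. If only $\{r_i\}_{i\ge m+1}$ is monotonic, then \eqref{eq:mon} holds for all $n\ge m+1$, while \eqref{eq:gen} still applies at $n=m$.

\section{Monotonicity of $\{r_n\}$: a moving sum counterexample} \label{sec:example}
KMV also state \eqref{eq:mon} at $n=m$ when only $\{r_i\}_{i\ge m+1}$ is monotonic. Their proof uses the equality $\sum_{i>m}|r_i-r_{i-1}|=|r-r_m|$, which requires $r_m$ to belong to the monotonic sequence. We now show that the bound itself can fail without this requirement. This section plays no part in the proof of Theorem \ref{thm:main}.

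Let the $X_i$ be i.i.d., taking the values $0$, $1$ and $4$ with probabilities $s=0.9$, $t=0.096$ and $0.004$. Write $v=s+t=0.996$. Take $k=15$, $h=7/2$ and
\begin{align*}
Y_j=2X_j+4X_{j-1}+2X_{j-2}+X_{j-14}.
\end{align*}
With $Z_i=X_{i+13}$, the $i$th test statistic is $2Z_{i+1}+4Z_i+2Z_{i-1}+Z_{i-13}$. This test passes exactly when
\begin{itemize}
\item $Z_i=0$,
\item none of $Z_{i+1}$, $Z_{i-1}$, $Z_{i-13}$ equals $4$, and
\item $Z_{i+1}$ and $Z_{i-1}$ are not both equal to $1$.
\end{itemize}
Thus $q_1=sv(v^2-t^2)=s^2v(v+t)$. For a run of $n\ge2$ tests, the first condition says that $Z_1=\cdots=Z_n=0$, which makes the third automatic. The second then excludes the value $4$ for $Z_0$, for $Z_{n+1}$, and for the first $\min(n,12)$ of $Z_{-12},\ldots,Z_{-1}$. Therefore
\begin{align*}
q_n=s^nv^{2+\min(n,12)},\qquad n\ge2,
\end{align*}
and
\begin{align*}
r_n=\begin{cases}
v^3/(v+t)=0.90480\ldots,& n=2,\\
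sv=0.8964,& 3\le n\le12,\\
s=0.9,& n\ge13.
\end{cases}
\end{align*}
Choose $r=0.9$, $m=2$ and $\epsilon=0.005$. Then $L<\infty$, $|r_n-r|<\epsilon$ for all $n\ge m$, and $\{r_n\}_{n\ge m+1}$ is nondecreasing. All the printed hypotheses hold.

Put $\rho=0.8964$. Since $1/(1-\rho)<9.66$ and $\rho^{10}<0.9^{10}<0.35$,
\begin{align*}
\frac1{q_2}\sum_{i\ge2}q_i=\frac{1-\rho^{10}}{1-\rho}+10\rho^{10}<9.66+0.34\rho^{10}<9.78.
\end{align*}
Also $1/(1-r_2)>10.5$ and $q_2=s^2v^4>0.79$. It follows that
\begin{align*}
L_2-L>0.79\,(10.5-9.78)=0.5688,
\qquad\text{whereas}\qquad
\frac{\epsilon}{(1-r-\epsilon)^2}=0.5540\ldots
\end{align*}
So \eqref{eq:mon} fails at $n=m$. Every other assertion of Theorem 2 of KMV is contained in Theorem \ref{thm:main}.

\section{Comparison with the KMV proof and bounds} \label{sec:comp}
Inequality \eqref{eq:key} takes the place of the preliminary convergence argument, the telescoping expansion, the formula for $L_i-L_{i-1}$, and the two estimates of the resulting series. It also explains the two constants. The error is controlled by the spread $b-a$ of the remaining ratios. This spread is at most $2\epsilon$ in general, and at most $\epsilon$ when the ratios stay on one side of $r$. In particular, since $q_n<1$, the bound \eqref{eq:mon} holds whenever all the $r_i$ with $i\ge n$ lie on one side of $r$, whether or not they are monotonic.

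The general bound is stronger as well. KMV bound the relative error by $2\epsilon/(1-r-\epsilon)^2$, and \eqref{eq:gen} bounds the absolute error by the same number, which gains a factor of $L$. For example, if $r=0.99$ and $\epsilon=10^{-4}$, their bound allows an error of about twice the ARL, while \eqref{eq:gen} allows about two observations. Their assumption that $L<\infty$ is not needed.

\section{Conclusion} \label{sec:conc}
The convergence theorem of KMV and both of their error bounds follow from placing the true tail of the ARL series and its approximation between the same two geometric series. The argument gives absolute error bounds in both cases. The example of Section \ref{sec:example} shows that the one boundary case it leaves out is false. As in the original theorem, convergence of $\{r_n\}$ is a hypothesis, and must be checked for the algorithm at hand.

\end{document}
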